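\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propn}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ME}{\texttt{ALG-ME}}
\newcommand{\Probe}{\texttt{Probe}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\hl}{\widehat{\lambda}}

\title{\bfseries Near-Optimal Intervention Complexity for\\ Every Two-Stage Causal MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

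\begin{document}
\maketitle

\begin{abstract}
We consider simple regret in two-stage causal MDPs with parallel causal graphs. The best known guarantee after $T$ rounds, due to Madhavan, Maiti, Sinha and Barman, is $\widetilde O(\sqrt{\max\{\lambda,m_0/p_+\}/T})$. Here $\lambda$ is the value of a design problem, $m_0$ is the causal parameter of the start state, and $p_+$ is the least nonzero transition probability. We obtain $\widetilde O(\sqrt{(\kappa+\rho+m_0)/T})$, where $\kappa$ and $\rho$ never exceed $\lambda$ and can both be $O(\sqrt\lambda)$. The rate does not involve $p_+$, and it holds from a polynomial budget onwards however small $p_+$ is. We also prove that $\kappa+\rho$ is the correct parameter: for \emph{every} transition matrix, every choice of variable probabilities and all large $T$, any algorithm has regret $\widetilde\Omega(\sqrt{(\kappa+\rho)/T})$ for some rewards.
\end{abstract}

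\section{Introduction}

In a causal bandit \cite{LLR}, a learner fixes one variable of a causal graph and observes the remaining variables along with a reward. Madhavan et al.~\cite{MMSB21} introduced a two-stage version. An intervention at a start state leads to one of $k$ intermediate states at random, and a second intervention there produces the reward. With $N$ interventions per state and a budget of $T\ge\widetilde O(N\max_i m_i/p_+^3)$ rounds, their algorithm has simple regret
\begin{equation}\label{eq:old}
O\Big(\sqrt{\max\{\lambda,\,m_0/p_+\}\log(NT)/T}\Big).
\end{equation}
They showed that $\lambda$ is necessary for one family of deterministic transition matrices. This leaves open which parameter governs a general transition matrix.

An example shows why the answer is not $\lambda$. An advertiser targets either one of $r$ regions or one of $r$ age groups. A user then arrives, the user's region and age are revealed, and the advertiser picks an ad. Learning an $\epsilon$-optimal ad for all $r^2$ user types takes about $r^2/\epsilon^2$ rounds, and this is what $\lambda$ charges. The final policy, however, meets only $r$ types. To decide which region is best, it is enough to survey a few random age groups accurately and many age groups crudely, because each age group supplies a sample from every region. About $r/\epsilon^2$ rounds turn out to suffice for small $\epsilon$. We carry out this idea for an arbitrary transition matrix and show that no further polynomial saving in the design parameter is possible.

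\subsection{Additional Related Work}

The later version \cite{MMSB24} of \cite{MMSB21} treats a wider class of graphs, with the same bound (\ref{eq:old}) and the same budget requirement. We know of no better bound for the present model. Shahverdikondori et al.~\cite{SEK} find tight rates, worst case over rewards, for contextual bandits in which the learner may select contexts. Their target distribution over contexts is fixed. Their allocation problem corresponds to our $\lambda_a$ below, and our Proposition~\ref{prop:rho} is a hypercube argument of the same kind as theirs. The cost of \emph{choosing} the target distribution, our $\kappa$, does not arise there. Abouei et al.~\cite{ASEK} study post-action contexts with no second decision. Instance-dependent results for tabular policy identification, such as \cite{WSJ,KJ}, are expressed through the particular rewards of the instance.

We use several known tools. Multilevel Monte Carlo is due to Heinrich and Giles \cite{Hei,Gil}, and Giles and Goda \cite{GG} apply it to expectations of maxima given a simulator. We have no simulator, and a state can be reached only through the available transitions. Kong et al.~\cite{KVB} showed for linear contextual bandits that estimating an optimal value can be cheaper than learning a policy. Testing the empirical transitions against a single fixed value vector is standard \cite{AOM}. Our lower bound combines moment matching \cite{LNS,CL}, an application of Markov's polynomial inequality as in \cite{NS}, and indistinguishability amplification \cite{MPR,LM}.

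\subsection{Our Contributions}

We separate two costs that $\lambda$ merges: the cost $\kappa$ of ranking the first interventions, and the cost $\rho$ of learning how to continue after the chosen one. Both are computed by convex programs.

Theorem~\ref{thm:main} gives an algorithm whose bound is never worse than (\ref{eq:old}), up to a constant. It replaces $\lambda$ by $\kappa+\rho$ up to powers of $\log N$, and removes $1/p_+$ and $\log T$ from the rate. It also lowers the required budget by a factor of at least $1/p_+^2$, up to logarithms. Section~\ref{sec:examples} gives instances with $\lambda=k$ and $\kappa+\rho+m_0=O(\sqrt k)$.

Theorem~\ref{thm:lower} shows that $\kappa+\rho$ is necessary for every transition matrix, up to a power of $\log(kN)$, once $T$ is large. The term $m_0$ is needed only when the dynamics are unknown. For that term we have a worst-case lower bound only.

\section{Notation and Preliminaries}

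We use the model of \cite{MMSB21}. Each state $i\in\{0,\dots,k\}$ carries $n$ independent, observable Bernoulli variables $X^i_1,\dots,X^i_n$. Its intervention set $\I_i$ consists of $do()$ and all $do(X^i_j=v)$ with $v\in\{0,1\}$, and has size $N=2n+1$. A round starts with an intervention at state $0$. The next state $i\in[k]$ is drawn from a law determined by $X^0$. The learner intervenes at $i$ and receives $R_i\in\{0,1\}$, whose mean is an arbitrary function of $X^i$, called the \emph{reward function}. Everything other than the reward functions is called the \emph{dynamics}.

Let $q^i_j$ be the probability of the less likely value of $X^i_j$, and sort these as $q^i_{(1)}\le\dots\le q^i_{(n)}$. The causal parameter of \cite{LLR} is $m_i=\max\{j:q^i_{(j)}<1/j\}\in[n]$. Thus the $m_i$ rarest variables have $q^i_j<1/m_i$, and all others have $q^i_j\ge 1/(m_i+1)$. Put $\bar m=\max_{i\in[k]}m_i$ and $L=\lceil\ln N\rceil\ge2$.

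\medskip\noindent\textbf{MDP Notations:} The row $P_a$ of the transition matrix $P$ is the law of the next state under $a\in\I_0$. We discard unreachable states, and write $p_+$ for the least nonzero entry of $P$. Let $\mu_i(c)=\E[R_i\mid c]$, $V_i=\max_{c\in\I_i}\mu_i(c)$ and $\OPT=\max_a P_a\cdot V$. A policy $\pi$ selects one intervention per state, and its sub-optimality is
\[
\varepsilon(\pi)=\OPT-\sum_{i\in[k]}P_{\pi(0)}(i)\,\mu_i(\pi(i)).
\]
An algorithm that returns $\widehat\pi$ after $T$ rounds has $\Regret_T=\E[\varepsilon(\widehat\pi)]$. Call $a\in\I_0$ \emph{extreme} if $P_a$ is a vertex of the convex hull of the rows of $P$. Some extreme intervention always attains $\OPT$. A \emph{frequency vector} $f$ is a distribution on $\I_0$, and $d^f=P^\top f$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\section{Main Algorithm and its Analysis}

For a frequency vector $f$ and $x\in\mathbb R^k$, let
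\[
\Lambda_a(f)=\Big(\sum_{i:P_a(i)>0}P_a(i)\sqrt{m_i/d^f_i}\Big)^2,
\qquad
Q_f(x)=\sum_{b\in\I_0}f_b\max_{i\in[k]}\frac{P_b(i)\,x_i^2}{m_i}.
\]
The parameter of \cite{MMSB21} is $\lambda=\min_f\max_a\Lambda_a(f)$. With $\lambda_a=\min_f\Lambda_a(f)$, our parameters are
\begin{align*}
\rho&=\max\{\lambda_a: a\text{ extreme}\},\\
\kappa&=\min\big\{z\ge 0:\text{ some $f$ satisfies }(P_a\cdot x)^2\le z\,Q_f(x)\text{ for all }a\in\I_0,\ x\in\mathbb R^k\big\}.
\end{align*}
It is enough to test $x\ge0$ in this definition. Clearly $1\le\rho\le\lambda$. Exchanging the sum and the maximum gives
\begin{equation}\label{eq:swap}
Q_f(x)\ge\max_i d^f_i x_i^2/m_i .
\end{equation}
Hence $(P_a\cdot x)^2\le\Lambda_a(f)Q_f(x)$, and so $\kappa\le\lambda$. The definitions make sense for any nonnegative matrix. We write $\hl,\hl_a,\hk,\widehat Q_f,\widehat d^f$ for the quantities computed from the estimates $\hP,\hm$.

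The algorithm uses $\hk$ through the next lemma, proved in Appendix~\ref{app:convex}. It splits each row into pieces that can be measured by playing other interventions.

\begin{lem}\label{lem:dual}
Let $f$ attain $\hk$. For each $a$ there are vectors $W^a_b\in\mathbb R^k$, one for each $b$ with $f_b>0$, such that $W^a_b$ vanishes outside the support of $\hP_b$ and
\[
\sum_b f_bW^a_b=\hP_a,\qquad \sum_b f_b(\chi^a_b)^2\le\hk,\qquad\text{where }\ \chi^a_b=\sum_{i:\hP_b(i)>0}|W^a_b(i)|\sqrt{\hm_i/\hP_b(i)} .
\]
\end{lem}

We need two primitives. The first is a randomized form of the sampling rule of \cite{LLR}. For a nonempty $J\subseteq[n]$, a \emph{$J$-sweep} at a state performs $do()$ with probability $1/2$. Otherwise it performs $do(X_j=v)$ for uniform $j\in J$ and $v\in\{0,1\}$. A visit \emph{counts for} $c$ if $c$ was performed, or if $c=do(X_j=v)$ and $X_j=v$ was observed under $do()$. The variables are independent, so given that a visit counts for $c$, its outcome has the law induced by $c$.

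The second is $\Probe(f,t)$. It plays $t$ fresh rounds, each time drawing the first intervention from $f$ and making a $J_i$-sweep at the state $i$ reached. It returns the mean reward $\widehat\mu_i(c)$ of the visits to $i$ that count for $c$ (or $1/2$ if there are none), and the vector $Y$ with $Y_i=\max_c\widehat\mu_i(c)$. We write $Y(b,t)$ for the output of a fresh probe whose frequency vector is the point mass at $b$.

\begin{algorithm}[ht]
\caption{\ME: Multilevel Exploration Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Obtain $\hP$, $\hm$ and the sets $J_i$ from Algorithm~\ref{alg:dyn}.
\State If $\hl\le\hk L^3$, run $\Probe(f,\lfloor T/3\rfloor)$ with $f$ attaining $\hl$, and set $G_a=\hP_a\cdot Y$ for all $a$. Otherwise obtain $G$ from Algorithm~\ref{alg:val}.
\State Choose $\widehat a$ to maximize $G_a-C_1\sqrt{\hl_aL/T}$, where $C_1$ is the constant of Lemma~\ref{lem:final}.
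\State Run $\Probe(f,\lfloor T/3\rfloor)$ with $f$ attaining $\hl_{\widehat a}$.
\State \textbf{return} $\widehat\pi(0)=\widehat a$ and $\widehat\pi(i)\in\arg\max_c\widehat\mu_i(c)$, using this last probe.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Estimate Dynamics (with $t=\lfloor T/9\rfloor$ and $\tau=1/(kN\sqrt T)$)}\label{alg:dyn}
\begin{algorithmic}[1]
\State Play $do()$ at state $0$ for $t$ rounds, and form the empirical values $\widehat q^0_j$.
\State For $t$ rounds, play a uniform $a\in\I_0$ followed by $do()$, and form $\widehat q^i_j$ for $i\in[k]$.
\State Compute each $\hm_i$ from $\widehat q^i$. Let $J_i$ index the $\hm_i$ smallest $\widehat q^i_j$.
\State Make $J_0$-sweeps at state $0$ for $t$ rounds. Let $\bar P_a$ be the empirical law of the next state over the visits that count for $a$. (Estimates without data are set arbitrarily.)
\State Let $S=\{i:\max_a\bar P_a(i)\ge N\tau\}$. Set $\hP_a(i)=\bar P_a(i)$ if $i\in S$ and $\bar P_a(i)\ge\tau$, and $\hP_a(i)=0$ otherwise.
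\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Estimate Values}\label{alg:val}
\begin{algorithmic}[1]
\State Take $f$ and $W$ from Lemma~\ref{lem:dual}. Let $H=\lceil\log_2N\rceil$ and $t_\ell=2^\ell\big\lfloor \frac{T}{6(2L+1)(H+1)2^H}\big\rfloor$.
\For{each of $2L+1$ independent repetitions}
\State For each $b$ with $f_b>0$, average $\lceil2^Hf_b\rceil$ copies of $Y(b,t_0)$ to get $\bar Y_b$.
\State Set $Z^a_0=\sum_bf_b\,W^a_b\cdot\bar Y_b$ for all $a$.
\For{$\ell=1,\dots,H$}
\State Draw $2^{H-\ell}$ independent $b\sim f$. For each draw obtain $Y(b,t_\ell)$ and $Y(b,t_{\ell-1})$.
\State For all $a$, let $Z^a_\ell$ be the average of $W^a_b\cdot(Y(b,t_\ell)-Y(b,t_{\ell-1}))$ over these draws.
\EndFor
\State Set $Z^a=\sum_{\ell=0}^HZ^a_\ell$.
\EndFor
\State \textbf{return} $G_a$, the median of $Z^a$ over the repetitions, for all $a$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:val} the same probes serve every $a$, and only the weights change. Each level of each repetition takes at most $2t_H$ rounds, so the subroutine takes at most $T/3$ rounds. Thus \ME{} respects its budget.

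For a sufficiently large universal constant $C_0$, we require
\begin{equation}\label{eq:T0}
T\cdot\max\{p_+,\tau\}\ \ge\ C_0\,N\bar m\ln^2(kNT).
\end{equation}
This holds for all $T\ge T_0$, where $T_0=\widetilde O\big(\min\{N\bar m/p_+,\ k^2N^4\bar m^2\}\big)$.

\begin{thm}\label{thm:main}
If $T$ satisfies (\ref{eq:T0}), then \ME, which knows only $k$, $n$ and $T$, achieves
\[
\Regret_T=O\left(\sqrt{\Big(m_0+\rho+\min\{\lambda,\ \kappa\log^3N\}\Big)\frac{\log N}{T}}\right).
\]
If the dynamics are known, the term $m_0$ can be dropped, and $T\ge C_0NL^2$ suffices.
\end{thm}

\subsection{Proof of Theorem 1}

Let $S^*=\{i\in[k]:\max_aP_a(i)\ge N\tau/2\}$.

\begin{defn}
The \texttt{good event} $\mathrm E$ is the intersection of the following two events.
\begin{itemize}
\item[$\mathrm E_1$:] For every $i\in S^*\cup\{0\}$, we have $m_i/3\le\hm_i\le3m_i$, and a $J_i$-sweep counts for each $c\in\I_i$ with probability at least $1/(12m_i)$.
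\item[$\mathrm E_2$:] $|\bar P_a(i)-P_a(i)|\le\frac14\max\{P_a(i),\tau\}$ for all $a$ and $i$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:sur}
Under $\mathrm E$, we have $S\subseteq S^*$, and $\hP_a(i)\le2P_a(i)$ and $P_a(i)\le2\hP_a(i)+2N\tau$ for all $a,i$. Moreover $\hk\le48\kappa$, $\hl\le48\lambda$ and $\hl_a\le48\lambda_a$.
\end{lem}

\begin{proof}
By $\mathrm E_2$, if $\bar P_a(i)\ge\tau$ then $\bar P_a(i)\le2P_a(i)$. This gives $S\subseteq S^*$ and $\hP\le2P$. Also, if $P_a(i)\ge2\tau$ then $\bar P_a(i)\ge P_a(i)/2$. This gives $P_a(i)\le2N\tau$ for $i\notin S$, and $P_a(i)\le2\hP_a(i)+2\tau$ for $i\in S$.

For $i\in S$ we have $\tau\le\frac1N\sum_a\hP_a(i)$, and therefore
\[
P_b(i)\le2\hP_b(i)+\frac2N\sum_a\hP_a(i).
\]
Given $f$, let $f'$ be the average of $f$ and the uniform vector. The display yields $d^f_i\le4\widehat d^{f'}_i$ on $S$. Together with $\hm_i\le3m_i$, it also yields $Q_f(x)\le12\widehat Q_{f'}(x)$ for $x$ supported on $S$. Since $\hP$ vanishes outside $S$ and $\hP\le2P$, using $f'$ in each estimated program loses at most a factor $4\cdot12$.
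\end{proof}

Write $\|Z\|_p=(\E|Z|^p)^{1/p}$. For any $N$ random variables,
\begin{equation}\label{eq:max}
\big\|\max_c|Z_c|\big\|_L\le N^{1/L}\max_c\|Z_c\|_L\le e\max_c\|Z_c\|_L .
\end{equation}

\begin{lem}\label{lem:conc}
Consider $t$ i.i.d.\ rounds and $N$ indices $c$. Suppose that a round counts for $c$ with probability at least $\alpha$, and then yields a sample in $[0,1]$ with conditional mean $\mu(c)$. Let $\widehat\mu(c)$ be the empirical mean, or any number in $[0,1]$ if there are no samples. Then $\|\max_c|\widehat\mu(c)-\mu(c)|\|_L=O(\sqrt{L/(t\alpha)})$.
\end{lem}

\begin{proof}
Condition on the set of rounds that count for $c$, apply Hoeffding's inequality, and average over the binomial size of that set. For $0<u\le1$ this gives
\[
\prob\{|\widehat\mu(c)-\mu(c)|>u\}\le2\exp\big(-t\alpha(1-e^{-2u^2})\big)\le2e^{-t\alpha u^2/2}.
\]
The probability is zero for $u>1$. So each error is sub-Gaussian, with $L$-th norm $O(\sqrt{L/(t\alpha)})$. Now use (\ref{eq:max}).
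\end{proof}

In the next two lemmas we condition on an outcome of Algorithm~\ref{alg:dyn} that lies in $\mathrm E$. A round of $\Probe(f,t)$ then visits $i$ and counts for $c$ with probability at least $\widehat d^f_i/(72\hm_i)$. Put $e_i=\max_c|\widehat\mu_i(c)-\mu_i(c)|$. By Lemma~\ref{lem:conc}, whenever $\widehat d^f_i>0$,
\begin{equation}\label{eq:probe}
\|Y_i-V_i\|_L\le\|e_i\|_L=O\Big(\sqrt{\hm_iL/(t\,\widehat d^f_i)}\Big).
\end{equation}

\begin{lem}\label{lem:val}
$\E\max_a|G_a-\hP_a\cdot V|=O\big(\sqrt{\min\{\hl,\hk L^3\}\,L/T}\big)$.
\end{lem}

\begin{proof}
If $\hl\le\hk L^3$, then (\ref{eq:probe}) and Minkowski's inequality give $\|G_a-\hP_a\cdot V\|_L=O(\sqrt{\hl L/T})$, and (\ref{eq:max}) finishes the proof.

Otherwise Algorithm~\ref{alg:val} is used. By (\ref{eq:T0}), $t_0\ge1$ and $t_H=\Omega(T/L^2)$. Fix $a$ and drop the superscript. By (\ref{eq:probe}) and Minkowski's inequality,
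\begin{equation}\label{eq:piece}
\|W_b\cdot(Y(b,t)-V)\|_2=O\big(\chi_b\sqrt{L/t}\big).
\end{equation}
Let $F_\ell=\sum_bf_b\,\E[W_b\cdot Y(b,t_\ell)]$. Then $\E Z_0=F_0$ and $\E Z_\ell=F_\ell-F_{\ell-1}$ for $\ell\ge1$, so $\E Z=F_H$. By Lemma~\ref{lem:dual}, (\ref{eq:piece}) and Cauchy--Schwarz,
\[
|F_H-\hP_a\cdot V|=O\Big(\sum_bf_b\chi_b\sqrt{L/t_H}\Big)=O\big(\sqrt{\hk L/t_H}\big).
\]
For the variances, note that $Y(b,t_\ell)-Y(b,t_{\ell-1})$ is a difference of two errors $Y-V$. So (\ref{eq:piece}) gives
\[
\mathrm{Var}\,Z_0=O\Big(\sum_{b:f_b>0}\frac{f_b^2\chi_b^2L}{2^Hf_b\,t_0}\Big),\qquad
\mathrm{Var}\,Z_\ell=O\Big(\frac{1}{2^{H-\ell}}\sum_b\frac{f_b\chi_b^2L}{t_\ell}\Big).
\]
Both are $O(\hk L/t_H)$. The levels are independent, so $\|Z-\hP_a\cdot V\|_2\le\sigma$ for some $\sigma=O(\sqrt{\hk L^4/T})$ that does not depend on $a$.

If the median errs by more than $u\sigma$, then so do at least half of the repetitions. By Chebyshev's inequality, this has probability at most $(2/u)^{2L+1}$ for $u\ge1$. A union bound over $a$ gives probability at most $(2e/u)^{2L+1}$. Integrating over $u$ bounds the expected maximum error by $4e\sigma$.
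\end{proof}

\begin{lem}\label{lem:final}
There is a universal constant $C_1$ such that, conditionally on Steps 1--3 of \ME,
\[
\E\sum_iP_{\widehat a}(i)\big(V_i-\mu_i(\widehat\pi(i))\big)\le C_1\sqrt{\hl_{\widehat a}L/T}+2/\sqrt T .
\]
\end{lem}

\begin{proof}
We have $V_i-\mu_i(\widehat\pi(i))\le\min\{1,2e_i\}$. By Lemma~\ref{lem:sur}, the sum is at most $4\sum_i\hP_{\widehat a}(i)e_i+2kN\tau$. Apply (\ref{eq:probe}). The resulting constant does not depend on how $\widehat a$ was chosen.
\end{proof}

The last ingredient is proved in Appendix~\ref{app:bad}.

\begin{lem}[Bound on \texttt{bad event}]\label{lem:bad}
Under (\ref{eq:T0}), $\prob\{\mathrm E^c\}\le1/T$.
\end{lem}

We now combine these bounds. Let $\Delta=\max_a|G_a-P_a\cdot V|$. Passing from $\bar P_a$ to $\hP_a$ removes mass at most $kN\tau=1/\sqrt T$, so
\[
\Delta\le\max_a|G_a-\hP_a\cdot V|+\max_a|(\bar P_a-P_a)\cdot V|+1/\sqrt T .
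\]
The vector $V$ is fixed, so $\bar P_a\cdot V$ is an empirical mean of samples in $[0,1]$. The event $\mathrm E_1$ is determined before these samples are drawn. Given $\mathrm E_1$, Lemma~\ref{lem:conc} therefore bounds the expectation of the middle term by $O(\sqrt{m_0L/T})$. With Lemmas~\ref{lem:sur} and~\ref{lem:val},
\[
\E[\Delta\mathbf 1_{\mathrm E}]=O\Big(\sqrt{(m_0+\min\{\lambda,\kappa L^3\})L/T}\Big).
\]
Let $a^*$ be extreme and attain $\OPT$. Under $\mathrm E$, the choice of $\widehat a$ ensures that
\[
\OPT-P_{\widehat a}\cdot V+C_1\sqrt{\hl_{\widehat a}L/T}\le2\Delta+C_1\sqrt{\hl_{a^*}L/T}\le2\Delta+C_1\sqrt{48\rho L/T}.
\]
Lemmas~\ref{lem:final} and~\ref{lem:bad} now give
\[
\Regret_T\le2\E[\Delta\mathbf 1_{\mathrm E}]+C_1\sqrt{48\rho L/T}+2/\sqrt T+1/T,
\]
which is the stated bound. With known dynamics, skip Algorithm~\ref{alg:dyn} and use the true $P$, $m_i$ and rarest variables. Then (\ref{eq:probe}) still holds and the transition error vanishes. \qed

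\section{Lower Bound}

\begin{thm}\label{thm:lower}
Fix any dynamics. There is a threshold $T_1$, depending only on the dynamics, with the following property. For every $T\ge T_1$ and every algorithm, even one that knows the dynamics, there are reward functions for which
\[
\Regret_T=\Omega\left(\sqrt{\frac\rho T}+\frac1{\log^9(kN)}\sqrt{\frac\kappa T}\right).
\]
\end{thm}

\begin{cor}
For any known dynamics and all large $T$, the minimax regret over reward functions equals $\sqrt{(\kappa+\rho)/T}$ up to a factor polynomial in $\log(kN)$. When $m_0=O(\kappa+\rho)$, \ME{} attains this rate without knowing the dynamics.
\end{cor}

\subsection{Theorem 2: Proof Setup}

Fix an algorithm $\A$, and let $\RR$ be the supremum of its regret over reward functions. ``For large $T$'' always refers to a threshold that depends only on the dynamics. Let $T_i$ be the number of visits to state $i$, and $T^b$ the number of plays of $b\in\I_0$. The \emph{distance} between two laws is their total variation distance.

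Relabel so that, at each state $i$, the variables $X_1,\dots,X_{m_i}$ each equal $1$ with probability less than $1/m_i$. A \emph{spike} at $i$ is the random function $h(X)=sX_U$, where $s\in\{\pm1\}$ and $U\in[m_i]$ are independent and uniform. Hiding a reward behind a rare variable in this way follows \cite{LLR,MMSB21}. The next two lemmas are proved in Appendix~\ref{app:kl}.

\begin{lem}\label{lem:kl}
Let two reward assignments agree outside $B\subseteq[k]$. At $i\in B$, let the first be a constant $\alpha_i\in[1/3,2/3]$, and let the second be $\alpha_i+\delta_is_iX_{U_i}$, with $0\le\delta_i\le1/6$ and fixed signs $s_i$. For any adaptive strategy, the distance between the two transcript laws, averaged over uniform $U_i\in[m_i]$, is at most
\[
\Big(8\sum_{i\in B}\delta_i^2\,\E_0[T_i]/m_i\Big)^{1/2},
\]
where $\E_0$ refers to the first assignment.
\end{lem}

In Lemma~\ref{lem:kl} the evidence adds up over states. To obtain the maximum in $Q_f$, we need priors under which lightly visited states give essentially no evidence, even when there are many of them.

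\begin{lem}\label{lem:gadget}
Let $D\ge1$ be an integer, $K=256D^4$ and $0<\delta\le1/6$. For each state $i$ there are priors $\G_0(\delta)$ and $\G_1(\delta)$ on its reward function such that:
\begin{itemize}
\item[(a)] $|V_i-1/2|\le2\delta$ always;
\item[(b)] $\E_{\G_0}V_i=1/2$ and $\E_{\G_1}V_i\ge1/2+\delta/(8K)$;
\item[(c)] for any adaptive strategy that makes at most $m_i/(128K^2\delta^2)$ visits to $i$, the two transcript laws have distance at most $2^{-D}$.
\end{itemize}
\end{lem}

We also use an auxiliary variance-minimizing design. Let
\[
\gamma=\min_f\max_a\sum_i m_iP_a(i)^2/d^f_i ,
\]
and let $g$ attain the minimum. All states are reachable, so $d^g_i>0$ for all $i$. Put $\sigma_i=\sqrt{m_i/(Td^g_i)}$. For large $T$ we have $\sigma_i\le1/6$. For every $a$,
\begin{equation}\label{eq:gamma}
\sum_iP_a(i)^2\sigma_i^2\le\gamma/T .
\end{equation}

\subsection{Proof of Theorem 2}

\begin{propn}\label{prop:rho}
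For large $T$, $\RR\ge\frac1{128}\sqrt{\rho/T}$.
\end{propn}

\begin{proof}
Let $a$ be extreme with $\lambda_a=\rho$, let $f$ attain $\lambda_a$, and put $d=d^f$. Sums in this proof run over the support of $P_a$. The numbers $w_i=P_a(i)\sqrt{m_i/(\rho d_i)}$ add up to $1$. The derivative of $\sqrt{\Lambda_a}$ at $f$ towards any point mass $b$ is nonnegative, which says that $\sum_iw_iP_b(i)/d_i\le1$. Since $\E T_i=\sum_b\E[T^b]P_b(i)$, under any prior on rewards
\begin{equation}\label{eq:kkt}
\sum_iw_i\,\frac{\E T_i}{Td_i}\le1 .
\end{equation}

As $P_a$ is a vertex and all rows sum to $1$, there are $\alpha\in[1/3,2/3]^k$ and $\vartheta>0$ with $P_a\cdot\alpha\ge P_b\cdot\alpha+\vartheta$ whenever $P_b\ne P_a$. Let $\delta_i=\frac1{16}\sqrt{m_i/(Td_i)}$ on the support of $P_a$, and $\delta_i=0$ elsewhere. For large $T$, $\max_i\delta_i\le\min\{1/6,\vartheta/2\}$. Give state $i$ the reward function $\alpha_i+z_i\delta_ih_i$, with independent fair bits $z_i$ and spikes $h_i$.

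Put $\mathrm{loss}_i=V_i-\mu_i(\widehat\pi(i))\in[0,\delta_i]$. We always have $\varepsilon(\widehat\pi)\ge\sum_iP_a(i)\,\mathrm{loss}_i$. This is immediate if $P_{\widehat\pi(0)}=P_a$. Otherwise, $\alpha_i\le V_i\le\alpha_i+\delta_i$ gives $\varepsilon(\widehat\pi)\ge\vartheta-\max_i\delta_i\ge\max_i\delta_i$.

Suppose $z_i=1$ and $h_i=sX_U$, and let $u\in[0,1]$ be the mean of $X_U$ under $\widehat\pi(i)$. The loss is $\delta_i(1-u)$ for $s=1$ and $\delta_iu$ for $s=-1$. If $\widehat\pi$ had its law under $z_i=0$, which does not depend on $s$, these would average to $\delta_i/2$. Apply Lemma~\ref{lem:kl} with the other states fixed, then Jensen's inequality and $\E[T_i\mid z_i=0]\le2\E T_i$. We obtain
\[
\E[\mathrm{loss}_i]\ge\frac{\delta_i}2\left(\frac12-\frac14\sqrt{\frac{\E T_i}{Td_i}}\right).
\]
Finally, $P_a(i)\delta_i=\frac{w_i}{16}\sqrt{\rho/T}$. Sum over $i$, using Jensen's inequality and (\ref{eq:kkt}).
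\end{proof}

From now on, transcripts and counts refer to the $2T$-round strategy $\A'$ that runs $\A$ and then plays the returned policy $T$ times.

\begin{propn}\label{prop:test}
Let $\Pi_0,\Pi_1$ be priors on the rewards whose transcript laws have distance at most $1/2$. Suppose that $\Pi_0\{\OPT\le\frac12+\beta\}\ge0.95$ and $\Pi_1\{\OPT\ge\frac12+4\beta\}\ge0.95$. Then $\RR\ge\beta/640$ for large $T$.
\end{propn}

\begin{proof}
Otherwise $\beta>640\RR\ge5/\sqrt T$, by Proposition~\ref{prop:rho} and $\rho\ge1$. By Chebyshev's inequality, the average of the last $T$ rewards differs from the value of $\widehat\pi$ by less than $\beta$ with probability at least $0.99$. By Markov's inequality, $\varepsilon(\widehat\pi)<\beta$ with probability at least $0.99$. So this average exceeds $\frac12+2\beta$ with probability at most $0.06$ under $\Pi_0$ and at least $0.93$ under $\Pi_1$. This contradicts the bound on the distance.
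\end{proof}

\begin{propn}\label{prop:gamma}
For large $T$, $\RR=\Omega(\sqrt{\gamma/T})$.
\end{propn}

\begin{proof}
Let $\Pi_0$ set every reward function to $1/2$, and let $f_b=\E_{\Pi_0}[T^b]/(2T)$. Put $d=(d^f+d^g)/2$, so that $\E_{\Pi_0}T_i\le4Td_i$. Some $a$ has $\gamma':=\sum_im_iP_a(i)^2/d_i\ge\gamma$. Set
\[
\delta_i=\frac{m_iP_a(i)}{12\,d_i\sqrt{\gamma'T}}\le\sigma_i ,
\]
and let $\Pi_1$ use the reward functions $\frac12+\delta_iX_{U_i}$ with uniform $U_i\in[m_i]$. By Lemma~\ref{lem:kl}, the distance is at most $\sqrt{32/144}<1/2$. Under $\Pi_1$, $\OPT\ge\frac12+P_a\cdot\delta=\frac12+\frac1{12}\sqrt{\gamma'/T}$. Apply Proposition~\ref{prop:test}.
\end{proof}

\begin{propn}\label{prop:kappa}
For large $T$, $\RR=\Omega\big(\sqrt{\kappa/T}\,/\log^9(kN)\big)$.
\end{propn}

\begin{proof}
Let $D=\lceil\log_2k\rceil+3$, $K=256D^4$ and $\eta=1/(100K)$. Let $C_2$ be a large universal constant. If $\kappa\le C_2K^2D^2L\gamma$, the claim follows from Proposition~\ref{prop:gamma}. So assume $\kappa>C_2K^2D^2L\gamma$.

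\emph{The null prior.} The \emph{scales} of state $i$ are the numbers $2^{-j}\sigma_i$ for $0\le j<D$. Under $\Pi_0$, each state independently picks a uniform scale $y$ and draws its reward function from $\G_0(\eta y)$. Let $f_b=\E_{\Pi_0}[T^b]/(2T)$.

\emph{The alternative.} By (\ref{eq:swap}), $Q_{(f+g)/2}=(Q_f+Q_g)/2$ is positive on nonzero vectors. The definition of $\kappa$ and compactness therefore give $a$ and $x\ge0$ with
\[
Q_f(x)+Q_g(x)=1/T,\qquad P_a\cdot x\ge\sqrt{\kappa/(2T)} .
\]
Applying (\ref{eq:swap}) to $g$ gives $x_i\le\sigma_i$. Let $B=\{i:x_i\ge2^{1-D}\sigma_i\}$. For $i\in B$, let $y_i$ be the largest scale not exceeding $x_i$, so that $y_i\ge x_i/2$. By (\ref{eq:gamma}) and Cauchy--Schwarz, the states outside $B$ contribute at most $2^{1-D}\sqrt{k\gamma/T}\le\frac14\sqrt{\kappa/T}$ to $P_a\cdot x$. Hence
\[
\sum_{i\in B}P_a(i)\,y_i\ge\tfrac15\sqrt{\kappa/T}.
\]
Define $\Pi_1$ like $\Pi_0$, except that a state $i\in B$ that picks the scale $y_i$ draws from $\G_1(\eta y_i)$.

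\emph{The optimal values differ.} Let $\beta=\frac{\eta}{200KD}\sqrt{\kappa/T}$. By Lemma~\ref{lem:gadget}(b), every $P_b\cdot V$ has mean $\frac12$ under $\Pi_0$, while $P_a\cdot V$ has mean at least $\frac12+5\beta$ under $\Pi_1$. Under either prior the $V_i$ are independent, with $|V_i-\frac12|\le2\eta\sigma_i$. By Hoeffding's inequality and (\ref{eq:gamma}), each $P_b\cdot V$ deviates from its mean by more than $\beta$ with probability at most
\[
2\exp\Big(-\frac{\beta^2T}{8\eta^2\gamma}\Big)=2\exp\Big(-\frac{\kappa}{8\cdot200^2K^2D^2\gamma}\Big)\le\frac{0.05}N .
\]
So both conditions on $\OPT$ in Proposition~\ref{prop:test} hold.

\emph{No state of $B$ is visited often.} Let $r_i=m_i/(128K^2\eta^2y_i^2)\ge78\,m_i/y_i^2$. Let $M_i=\sum_bT^bP_b(i)$, which is the sum over rounds of the conditional probabilities of visiting $i$. Since $1+(e-1)p\le e^{2p}$, conditioning round by round gives $\E\exp(T_i-2M_i)\le1$. So with probability at least $7/8$, $T_i\le2M_i+\ln(8k)$ for all $i$. Also,
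\[
\E_{\Pi_0}\max_i\frac{M_ix_i^2}{m_i}\le\sum_b\E_{\Pi_0}[T^b]\max_i\frac{P_b(i)x_i^2}{m_i}=2T\,Q_f(x)\le2 .
\]
Thus this maximum is at most $16$ with probability at least $7/8$. Hence, with probability at least $3/4$ under $\Pi_0$, every $i\in B$ has
\[
T_i\le32\,m_i/y_i^2+\ln(8k)\le r_i .
\]
The last step holds for large $T$, because $m_i/y_i^2\ge Td^g_i$.

\emph{The transcripts are close.} Halt $\A'$, before it intervenes, on any arrival at a state $i\in B$ that would make $T_i>r_i$. Pass from $\Pi_0$ to $\Pi_1$ one state at a time. In each step, condition on the scale of that state and treat the other states as part of the strategy. By Lemma~\ref{lem:gadget}(c), the halted transcript laws have distance at most $k2^{-D}\le1/8$. The distance between the full transcript laws exceeds this by at most the probability of halting under $\Pi_0$. It is therefore at most $3/8$.

Proposition~\ref{prop:test} now gives $\RR\ge\beta/640=\Omega(D^{-9}\sqrt{\kappa/T})$.
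\end{proof}

Propositions~\ref{prop:rho} and~\ref{prop:kappa} together prove Theorem~\ref{thm:lower}. \qed

\section{Examples}\label{sec:examples}

\textbf{A polynomial separation from $\lambda$.} Arrange $k=r^2$ states in an $r\times r$ grid with $r\ge2$, and call its $2r$ rows and columns \emph{lines}. Let $n=2r$, and let all variables at state $0$ equal $0$ unless intervened on. If $X^0$ is the $j$th unit vector, the next state is uniform on line $j$. Otherwise it is uniform on line $1$. Then $m_0=2r$ and $p_+=1/r$. Let every intermediate state have causal parameter $m$.

\begin{propn}
In this instance, $\lambda=mr^2$, $\rho=mr$ and $\kappa\le2mr$.
\end{propn}

\begin{proof}
For any $f$, the average of $\sqrt{\Lambda_a(f)}$ over the $r$ rows of the grid is $\frac1k\sum_i\sqrt{m/d^f_i}\ge\sqrt{mk}$, by Jensen's inequality. The uniform distribution on lines gives $\Lambda_a=mk$ for all $a$, so $\lambda=mk$. Similarly $\Lambda_a(f)\ge mr$, with equality when $f$ is the point mass at $a$, so $\rho=mr$.

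For $\kappa$, take $f$ uniform on lines. A row $a$ of the grid meets each column once, so
\[
(P_a\cdot x)^2\le\frac1r\sum_{\text{columns }b}\ \max_{i\in b}x_i^2\le2mr\,Q_f(x).
\]
The same holds with rows and columns exchanged.
\end{proof}

Here (\ref{eq:old}) gives $\widetilde O(\sqrt{mk/T})$. Theorem~\ref{thm:main} gives $\widetilde O\big((m\sqrt k/T)^{1/2}\big)$, and Theorem~\ref{thm:lower} matches it. For small target regret, the number of rounds drops by a factor of about $\sqrt k$.

\medskip\noindent\textbf{The term $m_0$.} The bound of \cite{LLR} embeds in this model as follows. Fix any variable probabilities at state $0$, and let $T\ge m_0$. Take $k=2$, $m_1=m_2=1$, $R_1\equiv1$ and $R_2\equiv0$. Move to state $1$ with probability $\frac12+\delta h(X^0)$, where $h$ is a spike at state $0$ and $\delta=\frac1{12}\sqrt{m_0/T}$. All entries of $P$ are at least $1/3$, so $\kappa,\rho\le\lambda\le3$. Apply Lemma~\ref{lem:kl} with the transition in the role of the reward. The average distance to the case $\delta=0$ is below $1/4$. The sign argument of Proposition~\ref{prop:rho} then gives average regret at least $\delta/4$. So with unknown dynamics, $m_0$ cannot be removed from Theorem~\ref{thm:main}.

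\section{Conclusion and Future Work}

For large budgets and known dynamics, the intervention complexity of a two-stage causal MDP is governed by $\kappa+\rho$, up to logarithmic factors. Unknown dynamics add at most $m_0$. The gain over $\lambda$ comes from estimating the value of each first intervention without learning how to act after it.

The logarithmic gap between our bounds is large, and we have not optimized it. The lower bound needs $T$ beyond a threshold that depends on the dynamics, so the rate at small budgets remains open. We also do not know exactly which dynamics force the term $m_0$, or what replaces $\kappa$ when there are more than two stages.

\begin{thebibliography}{99}\small
\bibitem{ASEK} A.~M. Abouei, M. Shahverdikondori, E. Emamjomeh, N. Kiyavash. Best arm identification with unknown post-action context distribution. arXiv:2611.33024, 2026.
\bibitem{AOM} M.~G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
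\bibitem{CL} T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.
\bibitem{Gil} M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
\bibitem{GG} M. Giles, T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. arXiv:1708.05531, 2017.
\bibitem{Hei} S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.
\bibitem{KJ} C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921, 2026.
\bibitem{KVB} W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111, 2019.
\bibitem{LM} D. Lanzenberger, U. Maurer. Coupling of random systems. TCC, 2020.
\bibitem{LLR} F. Lattimore, T. Lattimore, M. Reid. Causal bandits: learning good interventions via causal inference. NeurIPS, 2016.
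\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.
\bibitem{MMSB21} R. Madhavan, A. Maiti, G. Sinha, S. Barman. Intervention efficient algorithm for two-stage causal MDPs. arXiv:2111.00886, 2021.
\bibitem{MMSB24} R. Madhavan, A. Maiti, G. Sinha, S. Barman. Causal contextual bandits with adaptive context. RLC, 2024. arXiv:2405.18626.
\bibitem{MPR} U. Maurer, K. Pietrzak, R. Renner. Indistinguishability amplification. CRYPTO, 2007.
\bibitem{NS} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.
\bibitem{SEK} M. Shahverdikondori, J. Etesami, N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.
\bibitem{WSJ} A. Wagenmaker, M. Simchowitz, K. Jamieson. Beyond no regret: instance-dependent PAC reinforcement learning. COLT, 2022.
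\end{thebibliography}

\appendix

\section{Bounding the Probability of Bad Event}\label{app:bad}

We prove Lemma~\ref{lem:bad}. Let $p=\max\{p_+,\tau\}$ and $t=\lfloor T/9\rfloor$. By Bernstein's inequality, the mean $\widehat q$ of $r$ independent Bernoulli$(q)$ samples satisfies, for any $s>0$,
\begin{equation}\label{eq:bern}
\prob\big\{|\widehat q-q|>\tfrac14\max\{q,s\}\big\}\le2\exp(-r\max\{q,s\}/48).
\end{equation}
Below we exclude $O(kN)$ events, each of probability at most $2\exp(-\Omega(Tp/(N\bar m)))$. By (\ref{eq:T0}), their total probability is at most $1/T$ when $C_0$ is large.

\subsection{$\mathrm E_1$: Probability Bound}

The argument follows the estimate of the causal parameter in \cite{LLR}. A state $i\in S^*$ has $\max_aP_a(i)\ge p$. By the Chernoff bound, we may assume that it is visited at least $tp/(2N)$ times in Step 2 of Algorithm~\ref{alg:dyn}. State $0$ is observed $t$ times in Step 1, and $m_0\le N$.

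Fix one of these states and write $m=m_i$. The map $u\mapsto\min\{u,1-u\}$ is $1$-Lipschitz. So by (\ref{eq:bern}) we may assume that $|\widehat q_j-q_j|\le\frac14\max\{q_j,\frac1{2m}\}$ for every $j$.

All but the $m$ rarest variables have $q_j\ge\frac1{2m}$, and so $\widehat q_j\ge\frac3{8m}$. Hence $\hm<3m$. The $m$ rarest variables have $\widehat q_j<2/m$. Hence $\hm\ge\max\{1,\lfloor m/2\rfloor\}\ge m/3$.

A variable outside $J_i$ has $\widehat q_j\ge\frac1{\hm+1}\ge\frac1{3m}$, and so $q_j\ge\frac1{5m}$. A sweep therefore counts for each intervention with probability at least $\min\{\frac1{10m},\frac1{4\hm}\}\ge\frac1{12m}$.

\subsection{$\mathrm E_2$: Probability Bound}

Given $\mathrm E_1$, by the Chernoff bound we may assume that at least $t/(24m_0)\ge t/(24N)$ visits in Step 4 count for each $a$. Zero entries of $P$ are then estimated exactly. Every other entry has $\max\{P_a(i),\tau\}\ge p$, so (\ref{eq:bern}) with $s=\tau$ completes the proof. \qed

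\section{Duality and Convexity of the Optimization Problems}\label{app:convex}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Consider arrays $y=(y_{b,i})$ indexed by the pairs with $f_b\hP_b(i)>0$, under the norm
\[
\Big(\sum_bf_b\max_i\hP_b(i)\,y_{b,i}^2/\hm_i\Big)^{1/2}.
\]
The arrays of the form $y_{b,i}=x_i$ make up a subspace, on which the norm equals $\widehat Q_f(x)^{1/2}$. Since $f$ attains $\hk$, the map $x\mapsto\hP_a\cdot x$ is a well-defined functional on this subspace, of norm at most $\sqrt{\hk}$. By the Hahn--Banach theorem it extends to all arrays with the same norm.

Write the extension as $y\mapsto\sum_bf_b\sum_iW^a_b(i)y_{b,i}$. Restricting to the subspace gives $\sum_bf_bW^a_b=\hP_a$. The dual of a weighted $\ell_2(\ell_\infty)$ norm is the corresponding $\ell_2(\ell_1)$ norm, so the extension has norm $(\sum_bf_b(\chi^a_b)^2)^{1/2}$.
\end{proof}

Conversely, any $f$ and any such decomposition satisfy $(\hP_a\cdot x)^2\le\widehat Q_f(x)\sum_bf_b(\chi^a_b)^2$, by Cauchy--Schwarz. With $U^a_b=f_bW^a_b$, it follows that
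\[
\hk=\min_{f,U}\ \max_a\sum_b\frac1{f_b}\Big(\sum_{i:\hP_b(i)>0}|U^a_b(i)|\sqrt{\hm_i/\hP_b(i)}\Big)^2
\quad\text{subject to}\quad\sum_bU^a_b=\hP_a\ \text{ for all }a,
\]
where $U^a_b$ vanishes outside the support of $\hP_b$ and $0/0=0$. Each summand is a squared norm divided by a linear function. So this is a convex program in $O(N^2k)$ variables. The programs for $\hl$ and $\hl_a$ are convex because $u\mapsto u^{-1/2}$ is convex, as observed in \cite{MMSB21}.

\section{Proofs of the Indistinguishability Bounds}\label{app:kl}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
All reward means at states of $B$ lie in $[1/6,5/6]$. Bounding KL divergence by $\chi^2$ divergence, a visit to $i\in B$ contributes at most $8\delta_i^2$ if $X_{U_i}=1$, and nothing otherwise. Under any atomic intervention, $\E\sum_{j\le m_i}X_j\le2$. The first transcript law does not depend on $U$. So by the chain rule, the KL divergence of the first law from the second, averaged over $U$, is at most $16\sum_{i\in B}\delta_i^2\,\E_0[T_i]/m_i$. Apply the inequalities of Pinsker and Jensen.
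\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\emph{Step 1: the value of $j$ spikes.} For independent spikes $h_1,h_2,\dots$, let
\[
v(j)=\E\max_c\E\big[h_1(X)+\dots+h_j(X)\mid c\big],
\]
where the outer expectation is over the spikes. Then $v(0)=0$ and $v(1)=1/2$. Write the sum of the spikes as $\sum_u\xi_uX_u$. Its mean under $do()$ averages to zero over the signs, and intervening on $X_u$ changes that mean by at most $|\xi_u|$. Hence
\[
0\le v(j)\le\E\max_u|\xi_u|\le\Big(\sum_u\E\xi_u^2\Big)^{1/2}=\sqrt j .
\]

\emph{Step 2: matching moments.} Markov's polynomial inequality states that a real polynomial $p$ of degree at most $D$ satisfies $\max_{[0,K]}|p'|\le\frac{2D^2}K\max_{[0,K]}|p|$. Suppose $|p|\le1$ on $\{0,\dots,K\}$, and let $M=\max_{[0,K]}|p'|$. Then $M\le\frac{2D^2}K(1+M/2)$, so $|p(1)-p(0)|\le M\le4D^2/K$.

By the Hahn--Banach theorem, there are $\zeta_0,\dots,\zeta_K$ with $\sum_j|\zeta_j|\le4D^2/K$ such that $p(1)-p(0)=\sum_j\zeta_jp(j)$ for every $p$ of degree at most $D$. Define a signed measure $\omega$ on $\{0,\dots,K\}$ by $\omega(\phi)=\phi(1)-\phi(0)-\sum_j\zeta_j\phi(j)$. It annihilates these polynomials, and
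\[
\omega(v)\ge\tfrac12-4D^2/\sqrt K=\tfrac14 .
\]
Its positive and negative parts have the same mass, which is at most $2$. Normalize them to distributions $\nu_1$ and $\nu_0$, respectively. These have the same first $D$ moments, and $\E_{\nu_1}v-\E_{\nu_0}v\ge1/8$.

\emph{Step 3: the priors.} For $z\in\{0,1\}$, the prior $\G_z(\delta)$ draws $j\sim\nu_z$, a uniform $j$-element set $Z\subseteq[K]$, and independent spikes $h_1,\dots,h_K$. Its reward function is
\[
\alpha+\frac\delta K\sum_{\ell\in Z}h_\ell(X),\qquad\text{where }\ \alpha=\frac12-\frac\delta K\,\E_{\nu_0}v\in\big[\tfrac13,\tfrac12\big].
\]
Properties (a) and (b) follow from Steps 1 and 2.

\emph{Step 4: channels.} A visit can be simulated by picking a uniform \emph{channel} $\ell\in[K]$ and using the reward function $\alpha+\delta\mathbf 1\{\ell\in Z\}h_\ell$. Let $r=\lfloor m_i/(128K^2\delta^2)\rfloor$. It suffices to prove (c) for a stronger strategy, which chooses the channels itself and queries each one exactly $r$ times in an adaptive order. We may take this strategy to be deterministic.

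A \emph{history} $\theta$ of one channel is a sequence of pairs $(c,o)$, where $c$ is an intervention and $o=(X,R)$ is an outcome. Let $\Phi_1(\theta)$ be the probability of these outcomes, given these interventions, for a channel in $Z$, averaged over its spike. Let $\Phi_0(\theta)$ be the same probability for a channel outside $Z$. Given $Z$, a transcript consistent with the strategy, with channel histories $\theta_1,\dots,\theta_K$, has probability
\[
\prod_{\ell\in Z}\Phi_1(\theta_\ell)\prod_{\ell\notin Z}\Phi_0(\theta_\ell)=\sum_{A\subseteq Z}\Psi_A,
\qquad\text{where }\ \Psi_A=\prod_{\ell\in A}(\Phi_1-\Phi_0)(\theta_\ell)\prod_{\ell\notin A}\Phi_0(\theta_\ell).
\]

\emph{Step 5: a product bound.} We claim that the sum of $|\Psi_A|$ over consistent transcripts is at most $(2K)^{-|A|}$. This is a form of the product theorem of \cite{MPR}, and we prove it directly.

For a function $F$ on histories of length $r$, set $F^\sharp=|F|$ at length $r$. For shorter histories set
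\[
F^\sharp(\theta)=\max_c\sum_oF^\sharp(\theta,(c,o)).
\]
Then $F^\sharp(\emptyset)$ is the largest value of $\sum|F|$, summed over consistent histories, among deterministic strategies for a single channel. Thus $\Phi_0^\sharp(\emptyset)=1$. By Lemma~\ref{lem:kl},
\[
(\Phi_1-\Phi_0)^\sharp(\emptyset)\le2\sqrt{8\delta^2r/m_i}\le\frac1{2K}.
\]
Let $F_\ell$ be the $\ell$th factor of $\Psi_A$. Consider the sum of $\prod_\ell F_\ell^\sharp(\theta_\ell)$ over all consistent partial transcripts with a given number of queries. One more query extends exactly one history in each term. By the definition of $F_\ell^\sharp$, the sum cannot increase. It starts at a value of at most $(2K)^{-|A|}$ and ends at $\sum|\Psi_A|$, which proves the claim.

\emph{Step 6: conclusion.} The difference of the two transcript laws is
\[
\sum_{A\subseteq[K]}\big(\G_1\{A\subseteq Z\}-\G_0\{A\subseteq Z\}\big)\Psi_A .
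\]
Given $|Z|=j$, the event $A\subseteq Z$ has probability $\binom j{|A|}/\binom K{|A|}$. This is a polynomial in $j$ of degree $|A|$, so the terms with $|A|\le D$ vanish. The other coefficients are at most $1$ in absolute value. The $\ell_1$ norm of the difference is therefore at most $\sum_{u>D}\binom Ku(2K)^{-u}\le2^{-D}$. This proves (c).
\end{proof}

\end{document}
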